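# Maximum Likelihood Training of Diffusion Models with One Noise Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative log-likelihood of a score-based diffusion model has two equal upper bounds, one in score matching form and one in denoising form. Both are optimized by Monte Carlo, and we ask which has the less noisy gradient. For models whose bound is tight, the two tie exactly, up to boundary terms, under the standard importance sampler and under no other. Their average is far better than either. Reusing a single Gaussian vector at $m$ noise levels gives an unbiased estimate of the bound, and for log-concave data its gradient matches the exact likelihood gradient to relative error $\delta$ with $m=O(Z\log^2(Z/\delta))$. Here $Z$ is the range of the log signal-to-noise ratio, and there is no dependence on dimension, smoothness or conditioning. Every other mixture of the two bounds needs $\Omega(\delta^{-2})$ evaluations in high dimension, however the draws are coupled. Every model-independent scheme needs $\Omega(Z\log(1/\delta))$.

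## 1 Introduction

Score-based diffusion models [2] can be trained for likelihood without simulating a differential equation. Song, Durkan, Murray and Ermon [1] bound the negative log-likelihood of each datapoint by an integral over noise levels, and show that the bound is tight when the network is the true score of some distribution. They write it in two ways. The form $\mathcal L^{\rm SM}$ contains the divergence of the network, as in score matching [3]. The form $\mathcal L^{\rm DSM}$ contains the injected noise, as in denoising score matching [4]. They also propose an importance sampler over noise levels, chosen for its empirical performance.

The two forms have the same value, but their Monte Carlo estimators differ. This matters because the known equivalence between diffusion training and maximum likelihood estimation [7] concerns the fully integrated objective. With $m$ independent draws per datapoint, the gradient has an additional error of order $m^{-1/2}$. It is natural to ask which form makes this error smaller, and whether the rate can be avoided.

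We answer both questions for models with a tight bound. Under the importance sampler of [1], the two gradients have the same variance up to boundary terms, and they are uncorrelated. The reason is that they are the forward and backward time derivatives of one function along a reversible process. Their average is an ordinary derivative along the *ray* $\sigma\mapsto x+\sigma z$, where the noise vector $z$ is held fixed. The expectation over $D$-dimensional noise can therefore be replaced by a one-dimensional quadrature.

Our main result is that, for log-concave data, this quadrature converges faster than any power of $m$ and uniformly in $D$. The uniformity is the difficult part, since a direct estimate of the integrand's derivatives loses a factor of $D$ at each order. We obtain it by showing that conditional expectation given noisy data is nearly diagonal in the Hermite degree of the noise. We also prove that equal averaging is necessary. For any other mixture, no importance sampling, stratification or coupling of draws improves on $m^{-1/2}$ uniformly in the dimension, even for Gaussian data.

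## 2 Likelihood bounds and their estimators

### 2.1 Two forms of one bound

Let $x\in\mathbb R^D$ have density $p$, and let $z\sim\gamma=N(0,I_D)$ be independent of $x$. We index noise levels by $\tau=\log\sigma^2\in[\tau_-,\tau_+]$ and write
$$y_\tau=x+\sigma z,\qquad \sigma_\pm=e^{\tau_\pm/2},\qquad Z=\tau_+-\tau_-\ge1 .$$
The density of $y_\tau$ is $p_\tau$. For a network $s_\theta$ evaluated at $(y_\tau,\tau)$, define
$$\ell^{\rm SM}=\sigma^2\,\nabla\!\cdot s_\theta+\tfrac12\sigma^2|s_\theta|^2,\qquad \ell^{\rm DSM}=\sigma z\cdot s_\theta+\tfrac12\sigma^2|s_\theta|^2 .$$
With prior $\pi_\theta$, the two bounds of [1, Theorem 3 and Appendix B] are
$$\mathcal L_\theta(x)=-\mathbb E_z\log\pi_\theta(y_{\tau_+})+\int_{\tau_-}^{\tau_+}\mathbb E_z[\ell]\,d\tau,\qquad \ell\in\{\ell^{\rm SM},\ell^{\rm DSM}\}. \tag{1}$$

This notation covers the SDEs of [1], up to a constant independent of $\theta$. If the transition law is $N(\mu(t)x,\alpha(t)^2I_D)$, dividing by $\mu(t)$ gives $\sigma=\alpha/\mu$ and $d\tau=g(t)^2\alpha(t)^{-2}dt$, where $g$ is the diffusion coefficient. For the VP and subVP SDEs, the proposal of [1, Section 5.1] is thus uniform in $\tau$, and $Z$ is its normalizing constant.

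### 2.2 Models with a tight bound

We work in the setting of [1, Theorem 2]. There is a family of densities $p_\theta$ with
$$s_\theta(\cdot,\tau)=\nabla\log p_{\theta,\tau},\qquad \pi_\theta=p_{\theta,\tau_+}.$$
Gradients are taken at a parameter where $p_\theta=p$, and $\partial_\theta$ is the derivative in one fixed direction. Put $\phi=\partial_\theta\log p_\theta$, so that
$$\phi_\tau(y):=\partial_\theta\log p_{\theta,\tau}(y)=\mathbb E[\phi(x)\mid y_\tau=y]. \tag{2}$$
The Fisher informations of clean and noisy data are $I=\mathbb E\phi^2$ and $I(\tau)=\mathbb E\phi_\tau(y_\tau)^2$.

Our theorems use this structure only to first order. They apply to any network that equals the true score at the given parameter, along any direction in which $\partial_\theta s_\theta=\nabla\phi_\tau$ and $\partial_\theta\log\pi_\theta=\phi_{\tau_+}$.

### 2.3 Estimating the bound

For a bounded measurable function $\lambda(\tau)$, let $\ell^\lambda=\lambda\ell^{\rm DSM}+(1-\lambda)\ell^{\rm SM}$. A *scheme* with mixture $\lambda$ and $m$ evaluations draws $z_0\sim\gamma$ independently of $x$, draws triples $(w_i,\tau_i,z_i)$, and returns
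$$\widehat{\mathcal L}_\theta=-\log\pi_\theta(x+\sigma_+z_0)+\sum_{i=1}^m w_i\,\ell^\lambda(x,\tau_i,z_i).$$
The triples may depend on each other, on $z_0$ and on $x$, and the weights may have either sign. They are held fixed when differentiating in $\theta$. An evaluation of $\ell^{\rm SM}$ includes the exact divergence.

The scheme is *unbiased* if
$$\mathbb E\Big[\sum_iw_i\psi(\tau_i,z_i)\,\Big|\,x\Big]=\int_{\tau_-}^{\tau_+}\mathbb E_z\psi(\tau,z)\,d\tau$$
for every integrable $\psi$. It then estimates (1) without bias for every network, tight or not.

We compare a scheme with exact maximum likelihood at the lowest noise level, through the error
$$\mathcal E=\partial_\theta\widehat{\mathcal L}_\theta-\partial_\theta\big[-\log p_{\theta,\tau_-}(x+\sigma_-z_0)\big].$$
The scheme has *accuracy* $\delta$ if $\mathbb E\,\mathcal E^2\le\delta^2I$ in every parameter direction.

## 3 Comparing and combining the two bounds

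Let $\mathcal N=z\cdot\nabla_z-\Delta_z$. This operator multiplies a Hermite polynomial in $z$ by its degree. Write
$$f(\tau)=\phi_\tau(x+\sigma z),\qquad g^{\rm SM}=\partial_\theta\ell^{\rm SM},\qquad g^{\rm DSM}=\partial_\theta\ell^{\rm DSM}.$$
The heat equation and the chain rule give (Lemma 1 in Appendix A)
$$g^{\rm SM}=\partial_\tau f-\tfrac12\mathcal Nf,\qquad g^{\rm DSM}=\partial_\tau f+\tfrac12\mathcal Nf, \tag{3}$$
where $\partial_\tau$ holds $x$ and $z$ fixed. In the time variable $\tau$, the normalized noise of the forward SDE is a stationary, reversible Ornstein–Uhlenbeck process with generator $-\mathcal N/2$. The two gradients are the forward and backward mean derivatives of $f$ along this process.

### 3.1 The two gradients are equally noisy

Consider a single draw with $\tau\sim q$, where $q$ is a positive $C^1$ density on $[\tau_-,\tau_+]$. The stochastic gradients of the integral in (1) are $G^{\rm SM}=g^{\rm SM}/q(\tau)$ and $G^{\rm DSM}=g^{\rm DSM}/q(\tau)$.

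**Theorem 1.** *Let $a_x(\tau)=\mathbb E_z|\nabla_zf(\tau)|^2$. Under the assumptions in Appendix A, the following hold.*

*(a) For almost every datapoint $x$,*
$$\operatorname{Var}(G^{\rm DSM}\mid x)-\operatorname{Var}(G^{\rm SM}\mid x)=\Big[\frac{a_x}{q}\Big]_{\tau_-}^{\tau_+}-\int_{\tau_-}^{\tau_+}a_x\Big(\frac1q\Big)'d\tau .$$
*The last integral vanishes for all models if and only if $q=1/Z$.*

*(b) When $x\sim p$, the two gradients are uncorrelated. For $q=1/Z$, their variances satisfy*
$$V_{\rm DSM}-V_{\rm SM}=Z\big(I'(\tau_-)-I'(\tau_+)\big),\qquad V_{\rm DSM}+V_{\rm SM}\ge Z\big(I(\tau_-)-I(\tau_+)\big).$$

*Sketch of proof.* By (3), the difference of the squared gradients is $2\,\partial_\tau f\,\mathcal Nf$, whose Gaussian mean is $a_x'$. For (b), $g^{\rm SM}$ is a function of $y_\tau$, while $g^{\rm DSM}$ has mean zero given $y_\tau$. ∎

If the window is wide enough that $I(\tau)$ is nearly flat at both ends, the boundary term is negligible. Neither bound is then preferable, and averaging them halves the variance of a single draw.

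### 3.2 Averaging along a ray

With several evaluations the gain is much larger. By (3), the averaged gradient is $\partial_\tau f$. Its integral at fixed $z$ is $f(\tau_+)-f(\tau_-)$, and the prior term cancels $f(\tau_+)$. Only quadrature error remains.

A *rule of order $k$* on an interval is a random quadrature rule with at most $k$ nodes and nonnegative weights that is always exact for polynomials of degree less than $k$, and whose mean is Lebesgue measure. Such rules exist for every $k$ (Lemma 3).

The **ray estimator** divides $[\tau_-,\tau_+]$ into $J$ equal cells and draws a rule of order $k$ on each, independently of $(x,z_0)$. It uses $\lambda=\frac12$ and sets every $z_i=z_0$. It is an unbiased scheme with $m=kJ$ evaluations, all of which can run in parallel.

For an integer $\kappa\ge1$, we say that $p$ satisfies $(\mathrm P_\kappa)$ if, at every $\tau$ in the window, the conditional law of $z$ given $y_\tau$ satisfies the Poincaré inequality $\operatorname{Var}h\le\kappa\,\mathbb E|\nabla h|^2$. This law has density proportional to $p(y-\sigma z)e^{-|z|^2/2}$. Every log-concave $p$ therefore satisfies $(\mathrm P_1)$, by the Brascamp–Lieb inequality [20].

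**Theorem 2.** *Under the assumptions in Appendix A, the ray estimator satisfies the following.*

*(a) If $p$ satisfies $(\mathrm P_\kappa)$ and $J\ge256\,\kappa kZ$, then*
$$(\mathbb E\,\mathcal E^2)^{1/2}\le80\,m\,e^{-k}\sqrt I .$$
*Hence accuracy $\delta\le\frac12$ is reached with $m=O(\kappa Z\log^2(\kappa Z/\delta))$, in every dimension.*

*(b) There is an absolute constant $C$ such that, for arbitrary $p$ and $J\ge C(D+k)Z$,*
$$(\mathbb E\,\mathcal E^2)^{1/2}\le C\,m\,e^{-k}\,(\mathbb E\phi^4)^{1/4}.$$

*Sketch of proof.* Let $V_\tau\subset L^2(p\otimes\gamma)$ be the space of functions of $y_\tau$, so that $f(\tau)$ is the projection of $\phi$ onto $V_\tau$. Formally, $V_{\tau+s}=e^{s\mathcal N/2}V_\tau$. The Poincaré inequality shows that a slowly varying function of $\mathcal N$ tilts $V_\tau$ through only a small angle. Two facts follow. The part of $f$ above Hermite degree $M$ has norm $O(e^{-c\sqrt{M/\kappa}})$. After capping $\mathcal N$ at $M$, the projection is holomorphic in $s$ on a disc of radius $c/\sqrt{\kappa M}$. Taking $M\asymp\kappa k^2$ gives (a). Part (b) is a direct Cauchy estimate. ∎

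The conclusion passes from gradients to trained parameters.

**Corollary 1.** *Let $\hat\theta$ minimize the sum of ray estimators of accuracy $\delta$ over $n$ independent pairs $(x,z_0)$. Let $\tilde\theta$ be the maximum likelihood estimator from the points $x+\sigma_-z_0$. Write $\mathbf I$ and $\mathbf I_-$ for the Fisher matrices of $p_\theta$ and $p_{\theta,\tau_-}$. Suppose both estimators have the usual M-estimator expansion [23, Theorem 5.23], with error equal to $-\mathbf I_-^{-1}$ times the mean gradient, plus $o_P(n^{-1/2})$. Then*
$$\sqrt n\,(\hat\theta-\tilde\theta)\Rightarrow N(0,\Gamma),\qquad \Gamma\preceq\delta^2\,\mathbf I_-^{-1}\,\mathbf I\,\mathbf I_-^{-1}.$$

The two objectives have the same expectation, which is why they share the Hessian $\mathbf I_-$. The corollary follows by subtracting the expansions and applying the central limit theorem to $\mathcal E$.

### 3.3 Lower bounds on the number of evaluations

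Theorem 2 raises two questions. Could a cleverer coupling achieve the same with one bound alone? Could far fewer noise levels suffice? Gaussian models answer both. Let $K(r)=e^r/(1+e^r)^2$ be the logistic density.

**Theorem 3.** *(a) Let $D\ge m+2$ and $v>0$. If an unbiased scheme with mixture $\lambda$ has accuracy $\delta$ for the family $N(0,\Sigma)$ at $\Sigma=vI_D$, then*
$$\delta^2\ge\frac{\Theta^2}{m+1}\cdot\frac{(D-1)(D-m-2)}{D(D+1)},\qquad \Theta=\int_{\tau_-}^{\tau_+}\big(2\lambda(\tau)-1\big)K(\tau-\log v)\,d\tau .$$
*Unless $\lambda=\frac12$ almost everywhere, $\Theta\ne0$ for some $v$.*

*(b) Consider any scheme, biased or not, whose draws are independent of $x$ and have a law that does not depend on the model. If it has accuracy $\delta$ for every one-dimensional location family $N(\theta,v)$, then $\delta\ge c\,e^{-8\pi m/Z}$ for an absolute constant $c>0$.*

*Sketch of proof.* In (a), the error restricted to $x^\perp$ is a scalar matrix plus a matrix of rank at most $m+1$, whose expected trace is fixed by unbiasedness. In (b), we test the quadrature against an analytic function that vanishes at all its nodes. ∎

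For either bound alone and a wide window around $\log v$, we have $|\Theta|\approx1$. Table 1 summarizes the results.

**Table 1.** Evaluations needed for accuracy $\delta\to0$ by unbiased, model-independent schemes, in the worst case over log-concave models of all dimensions.

| Objective | Evaluations |
|---|---|
| Either bound alone, or any fixed unequal mixture | $\Omega(\delta^{-2})$ |
| Equal average, upper bound | $O(Z\log^2(Z/\delta))$ |
| Equal average, lower bound for draws independent of $x$ | $\Omega(Z\log(1/\delta))$ |

### 3.4 Related work

Chewi et al. [7] prove asymptotic efficiency of the fully integrated diffusion objective, following the analysis of plain score matching in [8]. Theorem 2 and Corollary 1 give a finite objective that tracks maximum likelihood. Huang et al. [5] compare sliced and denoising estimators of the bound experimentally. Yakovlev et al. [9] study convergence rates of implicit and denoising score matching, whereas Theorem 1 is an exact identity between variances.

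Earlier variance reduction methods choose or stratify the noise levels [1, 6, 10, 11, 12], or change the regression target [13]. We know of no earlier estimator of the bound that has been shown to beat $m^{-1/2}$ uniformly in the dimension. Theorem 3(a) shows that the choice and coupling of draws cannot do so for either bound alone. It does not cover modified targets or added control variates.

Several ingredients come from elsewhere. Integrating the Fokker–Planck equation for the log-density [14] along a path is a known way to compute likelihoods [15], and (3) is an elementary instance. Forward and backward mean derivatives are due to Nelson [16]. Klartag and Putterman [17] study the conditional expectation (2) for log-concave measures, and their differential identities are close to the averaged form of Theorem 1. The formal evolution of $V_\tau$ is a double-bracket flow [18], and our use of exponential weights follows Combes and Thomas [19]. Unbiased rules with polynomial exactness go back at least to Haber [22]. To our knowledge, the dimension-free regularity along rays and the necessity of equal averaging are new.

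## 4 Conclusion

The two likelihood bounds of a diffusion model are equally noisy under the standard importance sampler, and their noise cancels when they are averaged along a ray. For log-concave data, one noise vector and $O(Z\log^2(Z/\delta))$ parallel evaluations recover the likelihood gradient to accuracy $\delta$. No other mixture escapes the Monte Carlo rate in high dimension.

**Limitations.** The ray estimator needs exact divergences, which cost $D$ directional derivatives for a generic network. The guarantee does not extend to stochastic trace estimates, and we claim no saving in running time at moderate accuracy. The estimator is unbiased for every network, but its accuracy is proved only at the true score and along directions in which the bound stays tight to first order. Our constants are not optimized, we report no experiments, and the gap between $\log(1/\delta)$ and $\log^2(Z/\delta)$ remains open.

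## A Proofs

**Notations.** Let $\mathcal H$ be the complex Hilbert space $L^2(p\otimes\gamma)$, with norm $\|\cdot\|$. Let $V_\tau$ be the closed subspace of functions of $y_\tau$. The orthogonal projection onto it is $P_\tau=\mathbb E[\,\cdot\mid y_\tau]$, and $P_\tau^\perp=1-P_\tau$. Thus $f(\tau)=P_\tau\phi$. We put $F=\partial_\tau f$.

Let $\Pi_j$ project onto Hermite degree $j$ in $z$, so that $\mathcal N=\sum_jj\Pi_j$. A sequence $(W_j)_{j\ge0}$ is identified with the operator $\sum_jW_j\Pi_j$. We use the standard facts $\nabla_z\Pi_j=\Pi_{j-1}\nabla_z$ and $\|\nabla_z\Pi_jh\|^2=j\|\Pi_jh\|^2$. The letters $c,C$ denote absolute constants.

**Assumptions.**

(i) The network and prior are as in Section 2.2, and differentiation in $\theta$ commutes with Gaussian convolution and with spatial derivatives.

(ii) $\mathbb E\phi^4<\infty$. The value of this moment enters only Theorem 2(b).

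### A.1 Basic identities

**Lemma 1.** *Equation (3) holds.*

*Proof.* Let $U=\log p_{\theta,\tau}(x+\sigma z)$. At a fixed spatial point, the heat equation gives $\partial_\tau\log p_{\theta,\tau}=\frac12\sigma^2(\nabla\cdot s_\theta+|s_\theta|^2)$. Since $\partial_\tau\sigma=\sigma/2$,
$$\partial_\tau U=\tfrac12\sigma^2\big(\nabla\cdot s_\theta+|s_\theta|^2\big)+\tfrac12\sigma z\cdot s_\theta=\tfrac12\big(\ell^{\rm SM}+\ell^{\rm DSM}\big).$$
Also $\mathcal NU=\sigma z\cdot s_\theta-\sigma^2\nabla\cdot s_\theta=\ell^{\rm DSM}-\ell^{\rm SM}$. Differentiate both identities in $\theta$. ∎

**Lemma 2.** *The function $f$ is smooth in $(\tau,z)$, and each of its derivatives is bounded in $\mathcal H$ uniformly in $\tau$. Moreover,*
$$g^{\rm DSM}=P_\tau^\perp\mathcal Nf,\qquad g^{\rm SM}=-P_\tau\mathcal Nf,\qquad F=\big(\tfrac12-P_\tau\big)\mathcal Nf. \tag{4}$$

*Proof.* Smoothness holds because $\phi_\tau$ is a ratio of Gaussian convolutions. Let $\langle\cdot\rangle$ denote the average over a fresh pair $(x',z')$ from the conditional law of $(x,z)$ given $y_\tau$. Then $x-x'=\sigma(z'-z)$, and Bayes' rule gives
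$$f(\tau+s;\,x,z+\zeta)=\frac{\langle\phi(x')e^{A}\rangle}{\langle e^{A}\rangle},\qquad A=\tfrac12|z'|^2-\tfrac12\big|z+\zeta+e^{-s/2}(z'-z)\big|^2. \tag{5}$$
Every derivative at $(s,\zeta)=0$ is a finite sum of products $\langle\phi Q_0\rangle\langle Q_1\rangle\cdots\langle Q_l\rangle$, where the $Q_i$ are polynomials in $(z,z')$ that do not depend on $\tau$. Unconditionally, $(x',z')\sim p\otimes\gamma$. Jensen's and Hölder's inequalities with (ii) give the uniform bounds.

By Tweedie's formula, $\mathbb E[z\mid y_\tau]=-\sigma s_\theta$. Hence $g^{\rm DSM}=\sigma\nabla\phi_\tau(y_\tau)\cdot(z+\sigma s_\theta)$ lies in $V_\tau^\perp$. Clearly $g^{\rm SM}\in V_\tau$. Their difference is $\mathcal Nf$ and their mean is $F$, which gives (4). ∎

**Proof of Theorem 1.** By Lemma 2 and Fubini's theorem, for almost every $x$ the derivatives of $f$ are square integrable in $(\tau,z)$. Since $\mathbb E_z\mathcal Nf=0$, the two stochastic gradients have the same conditional mean. By (3) and Gaussian integration by parts,
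$$\mathbb E_z\big[(g^{\rm DSM})^2-(g^{\rm SM})^2\big]=2\,\mathbb E_z[\partial_\tau f\,\mathcal Nf]=2\,\mathbb E_z[\nabla_z\partial_\tau f\cdot\nabla_zf]=a_x'(\tau).$$
The variance difference is therefore $\int a_x'/q$. Integrating by parts gives the formula in (a).

For the family $N(\theta,v)$ we have $a_x(\tau)=K(\tau-\log v)/v$. The Fourier transform $\widehat K(\xi)=\pi\xi/\sinh(\pi\xi)$ has no real zeros. If $\int a_x(1/q)'=0$ for all $v$, it follows that $(1/q)'=0$. The converse is clear.

For (b), $g^{\rm DSM}$ has mean zero by (4), and hence so does $g^{\rm SM}$. They are orthogonal by (4). Since $f\in V_\tau$,
$$I'(\tau)=2\,\mathbb E[fF]=-\mathbb E[f\mathcal Nf]=-\mathbb E\,a_x(\tau).$$
Averaging (a) gives the difference of the variances. For the sum, use $\|g^{\rm DSM}\|^2+\|g^{\rm SM}\|^2=\|\mathcal Nf\|^2\ge\mathbb E[f\mathcal Nf]$ and integrate. ∎

### A.2 Quadrature

**Lemma 3.** *Rules of order $k$ exist. Suppose that on each cell there is a polynomial $T$ of degree less than $k$, with coefficients in $\mathcal H$, such that $\sup_\tau\|F(\tau)-T(\tau)\|\le\varepsilon$. Then the ray estimator has $(\mathbb E\,\mathcal E^2)^{1/2}\le2Z\varepsilon$.*

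*Proof.* Consider the nonnegative measures on a closed cell whose moments of orders $0,\dots,k-1$ equal those of Lebesgue measure. They form a compact, convex, metrizable set. A measure that charges $k+1$ disjoint sets is not extreme, because those sets can be reweighted in two opposite directions without changing the $k$ moments. Extreme points thus have at most $k$ atoms. By Choquet's theorem, Lebesgue measure is the mean of a random extreme point, which is a rule of order $k$.

By (3), the error of the ray estimator is
$$\mathcal E=\sum_iw_iF(\tau_i)-f(\tau_+)+f(\tau_-)=\sum_iw_iF(\tau_i)-\int_{\tau_-}^{\tau_+}F\,d\tau .$$
Condition on the rules and replace $F$ by $F-T$ on each cell. The weights are nonnegative and sum to $Z$, so Minkowski's inequality gives the claim. ∎

### A.3 Dimension-free regularity

In this subsection we assume $(\mathrm P_\kappa)$. It is used only through the next lemma.

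**Lemma 4.** *Let $\tau$ and $\tau+s$ lie in the window, let $W$ be an eventually constant complex sequence, and let $g\in V_\tau$. If $s\neq0$, assume $\sum_jj\|\Pi_jg\|^2<\infty$. Then*
$$\|P_{\tau+s}^\perp Wg\|^2\le\kappa\sum_{j\ge1}j\,\big|W_j-e^{s/2}W_{j-1}\big|^2\,\|\Pi_jg\|^2 .$$

*Proof.* First take $g=\chi(x+\sigma z)$ with $\chi\in C_c^\infty$, and write $g_j=\Pi_jg$. Each $g_j$ is a polynomial in $z$ with smooth coefficients in $x$. The function $h=Wg$ is a multiple of $g$ plus a finite combination of the $g_j$, so it is smooth.

Applying $\Pi_{j-1}$ to $\nabla_zg=\sigma\nabla_xg$ gives $\nabla_zg_j=\sigma\nabla_xg_{j-1}$. The gradient in $z$ with $y_{\tau+s}$ held fixed is $\nabla_z-\sigma e^{s/2}\nabla_x$, and
$$(\nabla_z-\sigma e^{s/2}\nabla_x)h=\sum_{j\ge1}\big(W_j-e^{s/2}W_{j-1}\big)\nabla_zg_j .$$
The summands are orthogonal and $\|\nabla_zg_j\|^2=j\|g_j\|^2$. Since $\|P_{\tau+s}^\perp h\|^2=\mathbb E\operatorname{Var}(h\mid y_{\tau+s})$, the claim follows from $(\mathrm P_\kappa)$.

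For general $g=\chi(y_\tau)$, we have $\sum_jj\|\Pi_jg\|^2=\sigma^2\int|\nabla\chi|^2p_\tau$. The density $p_\tau$ is smooth and positive, so cutting off and mollifying shows that $C_c^\infty$ is dense in $H^1(p_\tau)$. The inequality passes to the limit. When $s=0$, the sum has finitely many nonzero terms, and density in $L^2(p_\tau)$ suffices. ∎

For a sequence $\alpha$, define
$$[\alpha]=\sup_{j\ge1}\sqrt{\kappa j}\,|\alpha_j-\alpha_{j-1}|.$$
We use the following fact [21, Theorem I.6.34]. Let $Q_1,Q_2$ be orthogonal projections with $\eta=\|(1-Q_2)Q_1\|<1$. Then either $\|Q_1-Q_2\|=1$, or $\|Q_1-Q_2\|=\eta$ and $Q_2$ maps the range of $Q_1$ bijectively onto the range of $Q_2$.

**Lemma 5.** *Fix $\tau$ and write $V=V_\tau$, $P=P_\tau$. Let $\alpha,\beta$ be eventually constant complex sequences with $[\alpha],[\beta]\le\frac14$. Then $\mathcal H=e^\alpha V\oplus e^\beta V^\perp$. The projection onto the first summand along the second is*
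$$\mathcal P(\alpha,\beta)=e^\alpha\big(Pe^{\alpha-\beta}|_V\big)^{-1}Pe^{-\beta}, \tag{6}$$
*and its norm is at most $2$.*

*Proof.* For $W=e^\alpha$ we have $|W_j-W_{j-1}|\le e^{1/4}|\alpha_j-\alpha_{j-1}|\,|W_j|$. Since $e^{1/4}/4<1/3$, Lemma 4 with $s=0$ gives $\|P^\perp h\|\le\frac13\|h\|$ for all $h\in e^\alpha V$. The same holds for $e^{t\alpha}V$ with $0\le t\le1$.

Let $Q(t)$ be the orthogonal projection onto $e^{t\alpha}V$. It is norm continuous in $t$, because $e^{t\alpha}$ is a norm continuous family of invertible operators. By the cited fact, $\|Q(t)-P\|$ is either at most $\frac13$ or equal to $1$. It vanishes at $t=0$, so $\|Q(1)-P\|\le\frac13$.

Apply this to both $\alpha$ and $-\bar\beta$. The orthogonal projections $Q_1,Q_2$ onto $V_1=e^\alpha V$ and $V_2=e^{-\bar\beta}V$ satisfy $\|Q_1-Q_2\|\le\frac23$. Hence $Q_2:V_1\to V_2$ is bijective, and $\|Q_2h\|^2\ge\frac59\|h\|^2$ on $V_1$. The operator $(Q_2|_{V_1})^{-1}Q_2$ projects onto $V_1$ along $V_2^\perp=e^\beta V^\perp$, and has norm at most $3/\sqrt5<2$.

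Finally, for $g\in V$, the condition $u-e^\alpha g\in e^\beta V^\perp$ is equivalent to $Pe^{\alpha-\beta}g=Pe^{-\beta}u$. It has a unique solution for every $u$, which proves (6). ∎

**Proof of Theorem 2(a).** Normalize $\|\phi\|=1$ and let $\tau$ be the midpoint of a cell. Set
$$M=1024\,\kappa k^2,\qquad r=\frac1{128\,\kappa k},\qquad \mathcal N_M=\min(\mathcal N,M),\qquad \rho_j=\frac18\sqrt{j/\kappa}.$$
The cell lies in $[\tau-r/4,\tau+r/4]$. We have $[\rho]\le\frac18$, $\rho_0=0$ and $\rho_M=4k$. Both $\sqrt j\,e^{-\rho_j}$ and $j\,e^{-\rho_j}$ decrease for $j\ge M$.

*Step 1: a holomorphic family of projections.* For complex $|s|\le r$, put $\alpha_s=s\mathcal N_M/2$. Then $[\alpha_s]=|s|\sqrt{\kappa M}/2\le\frac18$. By Lemma 5,
$$\widetilde P_s=\mathcal P(\alpha_s,-\alpha_s)$$
has norm at most $2$, and by (6) it is holomorphic in $s$. For real $s$, it is the orthogonal projection onto $e^{\alpha_s}V_\tau$.

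*Step 2: Hermite tails.* Let $\rho'=\min(\rho,L)$ for a constant $L$. Then $e^{\rho'}\widetilde P_se^{-\rho'}=\mathcal P(\rho'+\alpha_s,\rho'-\alpha_s)$ has norm at most $2$. Letting $L\to\infty$ gives the first inequality below. The second is the case $s=0$ of the first, applied at any level $\tau'$ in the window:
$$\|e^\rho\widetilde P_su\|\le2\|e^\rho u\|,\qquad \|e^\rho P_{\tau'}u\|\le2\|e^\rho u\|. \tag{7}$$
Since $\phi$ does not depend on $z$, we have $e^\rho\phi=\phi$. Thus $\|e^\rho f(\tau')\|\le2$.

*Step 3: comparison with the true projection.* Let $s$ be real with $\tau+s$ in the cell. Write $P=P_{\tau+s}$, $\widetilde P=\widetilde P_s$ and $W=e^{\alpha_s}$. Then
$$W_j-e^{s/2}W_{j-1}=\begin{cases}0,&1\le j\le M,\\(1-e^{s/2})W_j,&j>M.\end{cases}$$
Also $|1-e^{s/2}|\le|s|$ and $|s|\sqrt{\kappa M}\le\frac1{16}$. For $h\in WV_\tau$ with $\|e^\rho h\|<\infty$, Lemma 4 therefore gives
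$$\|P^\perp h\|\le\tfrac1{16}e^{-4k}\|e^\rho h\|. \tag{8}$$
For $g\in V_{\tau+s}$ with $\|e^\rho g\|<\infty$, apply Lemma 4 from level $\tau+s$, with shift $-s$ and sequence $W^{-1}$. Using $\|W\|\,\|W^{-1}\|\le e^{|s|M/2}\le e^k$, we get
$$\|\widetilde P^\perp g\|\le\|W\|\,\|P_\tau^\perp W^{-1}g\|\le\tfrac1{16}e^{-3k}\|e^\rho g\|. \tag{9}$$
Any two orthogonal projections satisfy
$$\|Pu-\widetilde Pu\|^2=(\widetilde P^\perp Pu,\,u)_{\mathcal H}+(P^\perp\widetilde Pu,\,u)_{\mathcal H}.$$
By (7)–(9), the right side is at most $\frac14e^{-3k}\|e^\rho u\|^2$. In particular,
$$\|(P-\widetilde P)u\|\le\tfrac12e^{-k}\|e^\rho u\|. \tag{10}$$

*Step 4: polynomial approximation.* Define $\widetilde F(s)=(\frac12-\widetilde P_s)\mathcal N_M\widetilde P_s\phi$. It is holomorphic for $|s|\le r$, with norm at most $5M$. For real $s$ as in Step 3 and $f=f(\tau+s)=P\phi$, equation (4) gives
$$F(\tau+s)-\widetilde F(s)=\big(\tfrac12-P\big)(\mathcal N-\mathcal N_M)f+(\widetilde P-P)\mathcal N_Mf+\big(\tfrac12-\widetilde P\big)\mathcal N_M(P-\widetilde P)\phi .$$
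Both $\frac12-P$ and $\frac12-\widetilde P$ have norm $\frac12$. By Step 2 and (10), the three terms have norms at most $Me^{-4k}$, $Me^{-k}$ and $\frac14Me^{-k}$. Their sum is at most $3Me^{-k}$.

By Cauchy's estimates, the Taylor polynomial of $\widetilde F$ of degree $k-1$ has error at most $5M\sum_{j\ge k}4^{-j}\le7Me^{-k}$ on $|s|\le r/4$. Lemma 3 applies with $\varepsilon=10Me^{-k}$, so
$$(\mathbb E\,\mathcal E^2)^{1/2}\le20ZMe^{-k}=80\,k\,(256\,\kappa kZ)\,e^{-k}\le80\,me^{-k}.$$
Taking $J=\lceil256\kappa kZ\rceil$ and $k=\lceil C\log(\kappa Z/\delta)\rceil$ gives the stated number of evaluations. ∎

### A.4 Arbitrary data distributions

**Proof of Theorem 2(b).** In (5), take $\zeta=0$ and put $\eta=e^{-s/2}-1$. Then
$$A=-\eta\,z'\cdot(z'-z)-\tfrac12\eta^2|z'-z|^2,$$
which extends to complex $s$. For $|s|\le1$ we have $|\eta|\le|s|$, and so $|A|\le3|s|S$ with $S=|z|^2+|z'|^2$.

Let $R=1+\log\langle e^{S/4}\rangle$. For $|s|\le1/(48R)$, Jensen's inequality gives $\langle e^{|A|}\rangle\le e^{1/4}$ and $\langle e^{2|A|}\rangle\le e^{1/2}$. The denominator in (5) then has modulus at least $2-e^{1/4}$, and the numerator has modulus at most $e^{1/4}\langle\phi^2\rangle^{1/2}$. The ratio is holomorphic on this disc, and Cauchy's estimates give
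$$|\partial_\tau^jf|\le2\,j!\,(48R)^j\langle\phi^2\rangle^{1/2}.$$

By Cauchy–Schwarz, $\mathbb Ee^{R/2}\le e^{1/2}\,\mathbb Ee^{|z|^2/4}=e^{1/2}2^{D/2}$. Hence $(\mathbb ER^{4j})^{1/(4j)}\le C(D+j)$, and Hölder's inequality yields
$$\|\partial_\tau^jf\|\le j!\,\big(C(D+j)\big)^j(\mathbb E\phi^4)^{1/4}\qquad(j\ge1).$$
On a cell of width at most $c/(D+k)$, Taylor's theorem now approximates $F$ by a polynomial of degree $k-1$, with error at most $Ck(D+k)e^{-k}(\mathbb E\phi^4)^{1/4}$. Lemma 3 completes the proof. ∎

### A.5 Lower bounds

**Proof of Theorem 3(a).** Rescaling space shifts $\tau$ by $\log v$, so we may take $v=1$. Represent gradients in $\Sigma$ as symmetric matrices, using the Frobenius inner product. Then $\phi=\frac12(xx^\top-I_D)$. Summing the accuracy condition over an orthonormal basis of directions gives
$$\mathbb E\|\mathcal E\|_F^2\le\delta^2\,\mathbb E\|\phi\|_F^2=\delta^2D(D+1)/4. \tag{11}$$

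Let $Q$ be the orthogonal projection of $\mathbb R^D$ onto $x^\perp$, and write $\tilde z=Qz$. Since
$$f=\frac{y_\tau y_\tau^\top}{2(1+\sigma^2)^2}-\frac{I_D}{2(1+\sigma^2)},$$
the matrix $QfQ$ equals $\frac12K(\tau)\tilde z\tilde z^\top$ plus a multiple of $Q$. By (3), $\partial_\theta\ell^\lambda=\partial_\tau f+(\lambda-\frac12)\mathcal Nf$. Also $\mathcal N(\tilde z\tilde z^\top)=2\tilde z\tilde z^\top-2Q$. Therefore $Q\mathcal EQ$ is a multiple of $Q$ plus
$$B=\tfrac12\big(K(\tau_-)-K(\tau_+)\big)\tilde z_0\tilde z_0^\top+\sum_{i=1}^mw_i\Big(\tfrac12K'(\tau_i)+\big(\lambda(\tau_i)-\tfrac12\big)K(\tau_i)\Big)\tilde z_i\tilde z_i^\top .$$
Unbiasedness gives $\mathbb E\operatorname{tr}B=(D-1)\Theta/2$. The matrix $B$ is symmetric with rank at most $m+1$, so
$$\|\mathcal E\|_F^2\ge\min_{t\in\mathbb R}\|B+tQ\|_F^2=\|B\|_F^2-\frac{(\operatorname{tr}B)^2}{D-1}\ge(\operatorname{tr}B)^2\Big(\frac1{m+1}-\frac1{D-1}\Big).$$
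Take expectations, apply Jensen's inequality, and compare with (11). The last assertion holds because $\widehat K$ has no real zeros. ∎

**Remark.** The choice of target in $\mathcal E$ is not responsible for this bound. If the error is measured against the exact gradient of (1), the same proof applies with $\Theta-K(\tau_--\log v)$ in place of $\Theta$. The correction is at most $\sigma_-^2/v$.

**Proof of Theorem 3(b).** Rescale so that the window is $[-Z/2,Z/2]$, and take $\theta=0$. Then $f=(x+\sigma z)/(v+\sigma^2)$ and $I=1/v$. Let $\mu$ be Lebesgue measure on the window minus $\sum_iw_i\delta_{\tau_i}$, and set
$$d(b)=\int K(\tau-b)\,\mu(d\tau).$$
Since $\mathcal Nf$ does not involve $x$, (3) shows that $\mathcal E$ equals $x\,d(\log v)/v$ plus terms that depend only on the draws. The draws are independent of $x$, and $x$ has mean zero and variance $v$. Accuracy $\delta$ therefore implies
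$$\mathbb E\,d(b)^2\le\delta^2\qquad\text{for every }b\in\mathbb R. \tag{12}$$

Condition on the draws and define
$$\psi(\tau)=e^{-\tau^2/Z^2}\prod_{i=1}^m\tanh^2\frac{\pi(\tau-\tau_i)}{16}.$$
This function is holomorphic on $|\operatorname{Im}\tau|\le4$, where it is bounded by $e^{16}e^{-(\operatorname{Re}\tau)^2/Z^2}$. Shifting contours and applying Plancherel's theorem gives
$$\|e^{4|\xi|}\widehat\psi\|_{L^2}\le CZ^{1/2},\qquad \|e^{4|\xi|}\widehat\psi{}'\|_{L^2}\le CZ^{3/2}.$$
Both $1/\widehat K$ and its derivative are $O(e^{\pi|\xi|})$. The function $\nu$ defined by $\widehat\nu=\widehat\psi/\widehat K$ thus satisfies $\psi=K*\nu$ and $\int(1+b^2/Z^2)\,\nu(b)^2\,db\le CZ$. As $\psi$ vanishes at every node,
$$\Big(\int_{-Z/2}^{Z/2}\psi\,d\tau\Big)^2=\Big(\int d(b)\,\nu(b)\,db\Big)^2\le CZ\int\frac{d(b)^2}{1+b^2/Z^2}\,db. \tag{13}$$

On the other hand, $\int_{\mathbb R}|\log\tanh^2(\pi r/16)|\,dr=8\pi$. Jensen's inequality gives
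$$\int_{-Z/2}^{Z/2}\psi\,d\tau\ge Z\exp\Big(-\frac14-\frac{8\pi m}Z\Big).$$
Taking expectations in (13) and using (12), we obtain $Z^2e^{-16\pi m/Z}\le CZ^2\delta^2$, as claimed. ∎
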